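\documentclass[11pt,a4paper,fleqn,leqno]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,lmodern}
\newcommand{\sneg}{\mathord{\sim}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\PDL}{\mathbf{PDL}}
\newcommand{\BPDL}{\mathbf{BPDL}}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}

\title{\bf Belnapian propositional dynamic logic\\ by truth tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{small}
\paragraph{Abstract.} We give a short, self-contained proof of Sedl\'{a}r's theorem that $\BPDL$, propositional dynamic logic with Belnapian truth values, is decidable and has a sound and weakly complete axiomatisation. The proof extends Kalm\'{a}r's truth-table argument for classical logic, with an accessibility relation due to Kozen and Parikh. It needs no maximal consistent sets, no filtration, no lemmas on the Fischer--Ladner closure and no result about classical $\PDL$.
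\end{small}

\section{Introduction}
In propositional dynamic logic $\PDL$ \cite{FL1979,Harel2000}, regular programs act on states that make each formula either true or false. The states of Belnap and Dunn \cite{Belnap1977,Dunn1976} may also make a formula both, or neither. Sedl\'{a}r \cite{Sedlar2016} obtained a logic of programs over such states, $\BPDL$, by combining $\PDL$ with the modal logic $\mathbf{BK}$ of Odintsov and Wansing \cite{Odintsov2010}. His main result is that $\BPDL$ is decidable and that its valid formulas are exactly the theorems of an axiom system $H(\BPDL)$. His proof builds a non-standard canonical model and filters it through the Fischer--Ladner closure, using a filtration lemma with seven clauses.

This article proves the same result by a simpler method. Recall how Kalm\'{a}r \cite{Kalmar1935} shows that a classical tautology is provable: each row of its truth table provably implies it, and the disjunction of the rows is provable. We allow arbitrary formulas to head the columns of the table, and we take the rows as the states of a model. We then show that, \emph{once the table has enough columns, each row provably implies $\phi$ or $\neg\phi$, according to whether it verifies $\phi$ or not} (Section \ref{sec: tables}). Decidability (Section \ref{sec: decidability}) and completeness (Section \ref{sec: completeness}) follow in a few lines each. The logic itself, with unrestricted tests and iteration, is recalled in Section \ref{sec: BPDL}.

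There are other routes to the result. The shortest we know of moves strong negation down to the atoms, replaces the negated atoms by new ones (a familiar device, see e.g.\ \cite{Gurevich1977}), and appeals to the elementary completeness proof for $\PDL$ by Kozen and Parikh \cite{KP1981}. Written out in full, this route comprises a translation, the verification that it respects truth and provability, the Fischer--Ladner closure and its finiteness, the properties of maximal consistent subsets of the closure, and the three inductive lemmas of \cite{KP1981}. The constructive proof for $\PDL$ by Doczkal and Bard \cite{DB2018} goes through a pruning procedure. Later work on non-classical and weighted variants of $\PDL$ continues to rely on closures and filtration \cite{Sedlar2020,MP2026}.

Three observations reduce all this to one induction on syntax. Firstly, the columns need not be chosen in advance or satisfy any closure condition, since a claim about \emph{all sufficiently large} tables can be proved by induction directly. Secondly, inconsistent rows do no harm, so nothing has to be shown consistent or extended to a maximal set. Thirdly, the claim is preserved by provable equivalence, so the axioms take care of strong negation and of diamonds. No translation and no separate claim about falsity is required.

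Several ingredients are borrowed. The relation between rows and the use of a disjunction of reachable states as a loop invariant come from \cite{KP1981}. Conditions (A) and (E) below are syntactic forms of the two usual conditions on a filtration (see \cite{vBB2023}). Programs are unfolded as in \cite{FL1979}, and the columns collected by our induction are essentially the literals and atomic modalities of a Fischer--Ladner closure. What we contribute is the arrangement of the argument that makes the remaining apparatus unnecessary.

\section{$\BPDL$}\label{sec: BPDL}
We follow the definitions of \cite{Sedlar2016}. Programs and formulas are built from countably many atomic programs $a$ and atomic formulas $p$:
\begin{align*}
\alpha & ::= a \mid \alpha;\alpha \mid \alpha\cup\alpha \mid \alpha^{\ast} \mid \phi?\\
\phi & ::= p \mid \bot \mid \sneg\phi \mid \phi\land\phi \mid \phi\lor\phi \mid \phi\to\phi \mid [\alpha]\phi \mid \dia{\alpha}\phi
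\end{align*}
The strong negation $\sneg\phi$ must be distinguished from $\neg\phi$, which abbreviates $\phi\to\bot$. We write $\top$ for $\neg\bot$ and use $\leftrightarrow$ in the usual way. By $\#\phi$ and $\#\alpha$ we denote the total number of occurrences of atomic formulas and atomic programs in $\phi$ and $\alpha$, including those inside tests.

\begin{definition}
A \emph{(standard) model} consists of a non-empty set $S$ of states, relations $R_a\subseteq S\times S$ and sets $V^{+}(p),V^{-}(p)\subseteq S$. The relations $R_{\alpha;\beta}$ and $R_{\alpha\cup\beta}$ are the composition and the union of $R_\alpha$ and $R_\beta$, the relation $R_{\alpha^{\ast}}$ is the reflexive transitive closure of $R_\alpha$, and $R_{\phi?}=\{(x,x)\mid x\models^{+}\phi\}$. If $R_\alpha xy$, then $y$ is an \emph{$\alpha$-successor} of $x$. Verification $\models^{+}$ and falsification $\models^{-}$ are given as follows, where $y$ ranges over the $\alpha$-successors of $x$:
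\[
\begin{array}{l|l|l}
 & \text{is verified at $x$ iff} & \text{is falsified at $x$ iff}\\ \hline
p & x\in V^{+}(p) & x\in V^{-}(p)\\
\bot & \text{never} & \text{always}\\
\sneg\phi & x\models^{-}\phi & x\models^{+}\phi\\
\phi\land\psi & x\models^{+}\phi\text{ and }x\models^{+}\psi & x\models^{-}\phi\text{ or }x\models^{-}\psi\\
\phi\lor\psi & x\models^{+}\phi\text{ or }x\models^{+}\psi & x\models^{-}\phi\text{ and }x\models^{-}\psi\\
\phi\to\psi & x\not\models^{+}\phi\text{ or }x\models^{+}\psi & x\models^{+}\phi\text{ and }x\models^{-}\psi\\
{[\alpha]\phi} & y\models^{+}\phi\text{ for all }y & y\models^{-}\phi\text{ for some }y\\
\dia{\alpha}\phi & y\models^{+}\phi\text{ for some }y & y\models^{-}\phi\text{ for all }y
\end{array}
\]
A formula is \emph{valid} if all states of all standard models verify it, and \emph{satisfiable} if some state of some standard model does.
\end{definition}

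The system $H(\BPDL)$ is listed in Appendix \ref{sec: axioms}. In a \emph{non-standard} model, $R_{\alpha^{\ast}}$ may be larger than the reflexive transitive closure of $R_\alpha$, provided that every state verifies the iteration axioms. We never construct such a model, and mention them only because the decidability result of \cite{Sedlar2016} covers them.

\begin{lemma}[Soundness]\label{lem: sound}
Every state of a standard or non-standard model verifies every theorem of $H(\BPDL)$.
\end{lemma}
\begin{proof}
The verification clauses treat $\bot,\land,\lor,\to$ classically, and they treat $[\alpha]$ and $\dia{\alpha}$ as quantifiers over $\alpha$-successors. This accounts for groups (i) and (ii) of the axioms and rules. Group (iii) restates the falsification clauses, and group (iv) the definitions of $R_{\alpha\cup\beta}$, $R_{\alpha;\beta}$ and $R_{\psi?}$. Group (v) holds in non-standard models by definition. In standard models, its first two schemata hold because an $R_\alpha$-path is either empty or has a first step. The other two hold because a path whose endpoints disagree on verifying $\phi$ contains a step whose endpoints disagree in the same way.
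\end{proof}

From now on, $\phi\vdash\psi$ (`$\phi$ proves $\psi$') means that $\phi\to\psi$ is a theorem of $H(\BPDL)$. We use classical propositional reasoning freely, together with two derived rules:
\begin{align}
&\text{if }\phi_1\land\dots\land\phi_n\vdash\theta,\text{ then }[\alpha]\phi_1\land\dots\land[\alpha]\phi_n\vdash[\alpha]\theta;\label{eq: K}\\
&\text{if }\theta\vdash[\alpha]\theta,\text{ then }\theta\vdash[\alpha^{\ast}]\theta.\label{eq: inv}
\end{align}
Here $n\geq 0$ and the empty conjunction is $\top$. Both rules are obtained by Necessitation, followed by the $\mathbf{K}$ axiom for \eqref{eq: K} and by the induction axiom for \eqref{eq: inv}.

\section{Truth tables as models}\label{sec: tables}
Let $\Gamma=\{\gamma_1,\dots,\gamma_k\}$ be any finite set of formulas, listed in a fixed order. A \emph{row} is one of the $2^{k}$ formulas $\delta_1\land\dots\land\delta_k$ in which each $\delta_i$ is $\gamma_i$ or $\neg\gamma_i$. Thus the disjunction of all rows is a theorem, and every row proves $\gamma$ or proves $\neg\gamma$ for each $\gamma\in\Gamma$. Rows are not required to be consistent.

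\begin{definition}
$\mathcal{M}_\Gamma$ is the standard model whose states are all the rows, with
\[
V^{+}(p)=\{x\mid x\vdash p\},\quad V^{-}(p)=\{x\mid x\vdash\sneg p\},\quad R_a xy\iff x\nvdash[a]\neg y.
\]
\end{definition}

\begin{definition}
$\Gamma$ \emph{settles a formula} $\phi$ if, for every state $x$ of $\mathcal{M}_\Gamma$,
\[
x\models^{+}\phi\ \Longrightarrow\ x\vdash\phi\qquad\text{and}\qquad x\not\models^{+}\phi\ \Longrightarrow\ x\vdash\neg\phi.
\]
$\Gamma$ \emph{settles a pair} $(\alpha,\psi)$ of a program and a formula if, for every state $x$ of $\mathcal{M}_\Gamma$ and every formula $\theta$,
\begin{itemize}
\item[\textup{(A)}] if all $\alpha$-successors of $x$ prove $\theta$, then $x\vdash[\alpha]\theta$;
\item[\textup{(E)}] if some $\alpha$-successor of $x$ proves $\neg\psi$, then $x\vdash\neg[\alpha]\psi$.
\end{itemize}
\end{definition}

\noindent Note that (A) concerns all formulas, while (E) concerns only $\psi$. In the next two lemmas $\Gamma$ is fixed, and `settled' means `settled by $\Gamma$'.

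\begin{lemma}\label{lem: programs}
For all programs and formulas:
\begin{enumerate}
\item $(a,\psi)$ is settled if $[a]\psi\in\Gamma$;
\item $(\chi?,\psi)$ is settled if $\chi$ is;
\item $(\alpha\cup\beta,\psi)$ is settled if $(\alpha,\psi)$ and $(\beta,\psi)$ are;
\item $(\alpha;\beta,\psi)$ is settled if $(\alpha,[\beta]\psi)$ and $(\beta,\psi)$ are;
\item $(\alpha^{\ast},\psi)$ is settled if $(\alpha,[\alpha^{\ast}]\psi)$ is.
\end{enumerate}
\end{lemma}
\begin{proof}
In each case we assume the hypothesis of (A) or (E) at $x$ and derive its conclusion. In (ii)--(iv), the last step is left to the box axiom for the program in question.

(i) (A) Let $y_1,\dots,y_n$ be the rows that are not $a$-successors of $x$, so that $x\vdash[a]\neg y_i$ for each $i$. All other rows prove $\theta$, and the disjunction of all rows is a theorem. Hence $\neg y_1\land\dots\land\neg y_n\vdash\theta$, and $x\vdash[a]\theta$ by \eqref{eq: K}.
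(E) Let $R_axy$ and $y\vdash\neg\psi$. Then $\psi\vdash\neg y$, so $[a]\psi\vdash[a]\neg y$ by \eqref{eq: K}. Since $x\nvdash[a]\neg y$, we have $x\nvdash[a]\psi$. But $[a]\psi\in\Gamma$, so $x\vdash\neg[a]\psi$.

(ii) (A) If $x\models^{+}\chi$, then $x$ is its own $\chi?$-successor and $x\vdash\theta$. Otherwise $x\vdash\neg\chi$. Either way, $x\vdash\chi\to\theta$.
(E) The successor can only be $x$, and then $x\models^{+}\chi$. So $x$ proves both $\chi$ and $\neg\psi$, and hence $\neg(\chi\to\psi)$.

(iii) (A) By (A) for $\alpha$ and $\beta$, we have $x\vdash[\alpha]\theta\land[\beta]\theta$.
(E) By (E) for $(\alpha,\psi)$ or for $(\beta,\psi)$, we have $x\vdash\neg([\alpha]\psi\land[\beta]\psi)$.

(iv) (A) By (A) for $\beta$, all $\alpha$-successors of $x$ prove $[\beta]\theta$. By (A) for $\alpha$, $x\vdash[\alpha][\beta]\theta$.
(E) Let $R_\alpha xz$, $R_\beta zy$ and $y\vdash\neg\psi$. Then $z\vdash\neg[\beta]\psi$ by (E) for $(\beta,\psi)$, and $x\vdash\neg[\alpha][\beta]\psi$ by (E) for $(\alpha,[\beta]\psi)$.

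(v) (A) Let $U$ be the set of $\alpha^{\ast}$-successors of $x$ and let $\iota=\bigvee U$. Then $x\vdash\iota$ and $\iota\vdash\theta$. If $y\in U$, then all $\alpha$-successors of $y$ are in $U$ and so prove $\iota$; hence $y\vdash[\alpha]\iota$ by (A) for $\alpha$. It follows that $\iota\vdash[\alpha]\iota$. By \eqref{eq: inv} and \eqref{eq: K}, $x\vdash\iota\vdash[\alpha^{\ast}]\iota\vdash[\alpha^{\ast}]\theta$.
(E) Take an $R_\alpha$-path from $x$ to a row that proves $\neg\psi$. That row proves $\neg[\alpha^{\ast}]\psi$, because $[\alpha^{\ast}]\psi\vdash\psi$. If a row on the path proves $\neg[\alpha^{\ast}]\psi$, then its predecessor proves $\neg[\alpha][\alpha^{\ast}]\psi$ by (E) for $(\alpha,[\alpha^{\ast}]\psi)$. Since $[\alpha^{\ast}]\psi\vdash[\alpha][\alpha^{\ast}]\psi$, the predecessor also proves $\neg[\alpha^{\ast}]\psi$. Going back along the path, we obtain $x\vdash\neg[\alpha^{\ast}]\psi$.
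\end{proof}

\begin{lemma}\label{lem: formulas}
For all programs and formulas:
\begin{enumerate}
\item $p$ is settled if $p\in\Gamma$, and $\sneg p$ is settled if $\sneg p\in\Gamma$;
\item $\bot$ is settled, and $\chi\land\psi$, $\chi\lor\psi$, $\chi\to\psi$ are settled if $\chi$ and $\psi$ are;
\item a formula provably equivalent to a settled formula is settled;
\item $[\alpha]\psi$ is settled if $\psi$ and $(\alpha,\psi)$ are;
\item $\dia{\alpha}\psi$ is settled if $\psi$ and $(\alpha,\neg\psi)$ are.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\gamma\in\Gamma$ be $p$ or $\sneg p$. By definition, $x\models^{+}\gamma$ iff $x\vdash\gamma$. If $x\nvdash\gamma$, then $x\vdash\neg\gamma$.

(ii) This is Kalm\'{a}r's step. No row verifies $\bot$, and all rows prove $\neg\bot$. Each row $x$ proves whichever of $\chi,\neg\chi$ it verifies, and whichever of $\psi,\neg\psi$ it verifies. These two formulas classically imply the compound formula if $x$ verifies it, and its $\neg$-negation otherwise.

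(iii) Provably equivalent formulas are proved by the same rows, and so are their $\neg$-negations. By Lemma \ref{lem: sound}, they are also verified by the same rows.

(iv) If $x\models^{+}[\alpha]\psi$, then all $\alpha$-successors of $x$ verify $\psi$ and hence prove it. So $x\vdash[\alpha]\psi$ by (A). Otherwise some $\alpha$-successor of $x$ fails to verify $\psi$ and hence proves $\neg\psi$. So $x\vdash\neg[\alpha]\psi$ by (E).

(v) By (ii) and (iv), $\neg[\alpha]\neg\psi$ is settled. Now use (iii) and the axiom $\neg\dia{\alpha}\psi\leftrightarrow[\alpha]\neg\psi$.
\end{proof}

Only item (i) of each lemma asks for a formula to be in $\Gamma$. It remains to collect these requests. A \emph{basis} for a formula or a pair is a finite set $B$ of formulas such that every finite $\Gamma\supseteq B$ settles that formula or pair.

\begin{lemma}[Truth-Table Lemma]\label{lem: main}
Every formula $\phi$ has a basis with at most $\#\phi$ elements, and every pair $(\alpha,\psi)$ has a basis with at most $\#\alpha$ elements.
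\end{lemma}
\begin{proof}
Define the length and the $\#$-value of $(\alpha,\psi)$ to be those of $\alpha$; the formula $\psi$ does not count. We use induction on length, for formulas and pairs together.

By item (i) of the two lemmas, $\{p\}$, $\{\sneg p\}$ and $\{[a]\psi\}$ are bases for $p$, $\sneg p$ and $(a,\psi)$. The empty set is a basis for $\bot$, and also for $\sneg\bot$, which is provably equivalent to $\bot\to\bot$.

Every other formula or pair is settled as soon as one or two specific shorter ones are, and their $\#$-values add up to its own. For pairs this is Lemma \ref{lem: programs}(ii)--(v), and for formulas whose main connective is not $\sneg$ it is Lemma \ref{lem: formulas}(ii), (iv) and (v). For the remaining formulas it follows from Lemma \ref{lem: formulas} and the strong negation axioms:
\[
\begin{array}{l|l|l}
\text{formula} & \text{provably equivalent to} & \text{settled if these are}\\ \hline
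\sneg\sneg\psi & \psi & \psi\\
\sneg(\chi\land\psi) & \sneg\chi\lor\sneg\psi & \sneg\chi,\ \sneg\psi\\
\sneg(\chi\lor\psi) & \sneg\chi\land\sneg\psi & \sneg\chi,\ \sneg\psi\\
\sneg(\chi\to\psi) & \chi\land\sneg\psi & \chi,\ \sneg\psi\\
\sneg[\alpha]\psi & \dia{\alpha}\sneg\psi & \sneg\psi,\ (\alpha,\neg\sneg\psi)\\
\sneg\dia{\alpha}\psi & [\alpha]\sneg\psi & \sneg\psi,\ (\alpha,\sneg\psi)
\end{array}
\]
In every case, take the union of the bases that the induction hypothesis provides for the shorter formulas and pairs.
\end{proof}

\begin{example}
Let $\delta=p\land\sneg p$. The formula $\delta\land\dia{a^{\ast}}\neg\delta$, of a kind discussed in \cite{Sedlar2016}, says that repeating $a$ can resolve a present conflict about $p$. The induction passes from $(a^{\ast},\neg\neg\delta)$ to $(a,[a^{\ast}]\neg\neg\delta)$ and stops there, as the program is now atomic. The resulting basis is $\{p,\ \sneg p,\ [a][a^{\ast}]\neg\neg\delta\}$, so the table has eight rows.
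\end{example}

\section{Decidability}\label{sec: decidability}
The size of a basis bounds the size of the models that have to be examined.

\begin{theorem}
If $\phi$ is verified at some state of a standard or non-standard model, then it is verified at some state of a standard model with at most $2^{\#\phi}$ states. Hence satisfiability and validity in $\BPDL$ are decidable.
\end{theorem}
\begin{proof}
By Lemma \ref{lem: main}, some $\Gamma$ with at most $\#\phi$ elements settles $\phi$. If no state of $\mathcal{M}_\Gamma$ verified $\phi$, then every row would prove $\neg\phi$. So $\neg\phi$ would be a theorem, which is impossible by Lemma \ref{lem: sound}. Thus $\mathcal{M}_\Gamma$ is the required model.

To decide satisfiability, evaluate $\phi$ under each of the finitely many interpretations of its atomic formulas and atomic programs on the sets $\{1,\dots,m\}$ with $1\leq m\leq 2^{\#\phi}$. (There is no need to compute $\mathcal{M}_\Gamma$.) Finally, $\phi$ is valid iff $\neg\phi$ is not satisfiable.
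\end{proof}

\section{Completeness}\label{sec: completeness}
The argument ends as Kalm\'{a}r's does.

\begin{theorem}
The theorems of $H(\BPDL)$ are exactly the valid formulas.
\end{theorem}
\begin{proof}
Theorems are valid by Lemma \ref{lem: sound}. Let $\phi$ be valid and, by Lemma \ref{lem: main}, let $\Gamma$ settle $\phi$. Every row verifies $\phi$ in $\mathcal{M}_\Gamma$, so every row proves $\phi$. The disjunction of the rows is a theorem, and therefore so is $\phi$.
\end{proof}

\section{Conclusion}
We have derived decidability and weak completeness of $\BPDL$ from one fact: every sufficiently large truth table settles a given formula. Apart from soundness, the four truth values enter only through the columns $\sneg p$ and the strong negation axioms used in Lemma \ref{lem: main}. Deleting everything that mentions $\sneg$ or falsification leaves a proof of the corresponding results for $\PDL$. As in \cite{Sedlar2016}, the decision procedure is an exhaustive search, and we do not claim that its running time is optimal.

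\appendix
\section{The axiom system $H(\BPDL)$}\label{sec: axioms}
This is the system of \cite{Sedlar2016}, with the schemata grouped as in the proof of Lemma \ref{lem: sound}.
\begin{enumerate}
\item The schemata of classical propositional logic for $\bot,\land,\lor,\to$, with Modus ponens.
\item The Necessitation rule $\phi/[\alpha]\phi$, the $\mathbf{K}$ axiom $[\alpha](\phi\to\psi)\to([\alpha]\phi\to[\alpha]\psi)$, and
\begin{align*}
\neg[\alpha]\phi&\leftrightarrow\dia{\alpha}\neg\phi, & \neg\dia{\alpha}\phi&\leftrightarrow[\alpha]\neg\phi.
\end{align*}
\item Strong negation axioms:
\begin{align*}
\sneg\sneg\phi&\leftrightarrow\phi, & \sneg[\alpha]\phi&\leftrightarrow\dia{\alpha}\sneg\phi,\\
\sneg(\phi\land\psi)&\leftrightarrow(\sneg\phi\lor\sneg\psi), & \sneg\dia{\alpha}\phi&\leftrightarrow[\alpha]\sneg\phi,\\
\sneg(\phi\lor\psi)&\leftrightarrow(\sneg\phi\land\sneg\psi), & [\alpha]\phi&\leftrightarrow\sneg\dia{\alpha}\sneg\phi,\\
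\sneg(\phi\to\psi)&\leftrightarrow(\phi\land\sneg\psi), & \dia{\alpha}\phi&\leftrightarrow\sneg[\alpha]\sneg\phi,\\
\top&\leftrightarrow\sneg\bot.
\end{align*}
\item Axioms for choice, composition and test:
\begin{align*}
[\alpha\cup\beta]\phi&\leftrightarrow([\alpha]\phi\land[\beta]\phi), & \dia{\alpha\cup\beta}\phi&\leftrightarrow(\dia{\alpha}\phi\lor\dia{\beta}\phi),\\
{[\alpha;\beta]}\phi&\leftrightarrow[\alpha][\beta]\phi, & \dia{\alpha;\beta}\phi&\leftrightarrow\dia{\alpha}\dia{\beta}\phi,\\
{[\psi?]}\phi&\leftrightarrow(\psi\to\phi), & \dia{\psi?}\phi&\leftrightarrow(\psi\land\phi).
\end{align*}
\item Iteration axioms, of which the third is the induction axiom:
\begin{align*}
&[\alpha^{\ast}]\phi\leftrightarrow(\phi\land[\alpha][\alpha^{\ast}]\phi),\\
&\dia{\alpha^{\ast}}\phi\leftrightarrow(\phi\lor\dia{\alpha}\dia{\alpha^{\ast}}\phi),\\
&(\phi\land[\alpha^{\ast}](\phi\to[\alpha]\phi))\to[\alpha^{\ast}]\phi,\\
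&\dia{\alpha^{\ast}}\phi\to(\phi\lor\dia{\alpha^{\ast}}(\neg\phi\land\dia{\alpha}\phi)).
\end{align*}
\end{enumerate}

\end{document}
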